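# The Price of Measuring Only to the Last Relay: Sharp Worst-Case Bounds for Certainty-Equivalent Learning in As-You-Go Deployment along a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who lays a chain of wireless relays through unknown terrain must learn the placement policy from the links measured on the way. The algorithms of Chattopadhyay, Ghosh and Kumar [1] measure from each location to every relay within $B$ steps, because an agent who measures only to the last relay may stop trying long hops and settle on a wrong policy. We ask how expensive that policy can be.

We assume independent link costs in $[1,\rho]$. We study the certainty-equivalent learner, which makes one hop of full length and then always uses the policy that is optimal for its empirical distributions. Its cost per step converges almost surely. In the worst case over $B$ and the cost distributions, the expected limit exceeds the optimal cost by the factor
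$$\exp\Big((1+o(1))\sqrt{2\ln\rho\,\ln\ln\rho}\Big),\qquad \rho\to\infty .$$
For fixed $B\ge2$, the worst-case factor is of order $(\ln\rho)^{B-2}$. The main tool is a sharp maximal inequality for products of sample means with ordered sample sizes. The lower bounds use path-loss channels with finitely many shadowing and fading levels; under log-normal shadowing the limit is optimal. We also show that the stochastic approximation update of [1], run without the extra measurements and with step sizes $n^{-\beta}$, $1/2<\beta<1$, can lose a power of $\rho$ even for $B=2$.

## 1 Introduction

In pure as-you-go deployment, a person or a robot walks away from a sink. At each step, the agent measures the link to the last relay and decides whether to place a new one. When the channel statistics are known, a threshold policy is optimal [1], [2]. In an emergency they are unknown, and the thresholds must be learned during the walk.

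The measurements needed for placement are also data for learning, but the placements censor them. A link of length $r$ is observed only if no relay was placed in the preceding $r-1$ steps. An agent who comes to believe that long links are poor may never measure one again.

The authors of [1, Section 4.1] noticed this danger. They removed it by measuring to all earlier relays within range, which takes extra time at each location. They did not quantify the loss that these measurements prevent.

This paper quantifies it for the most direct learner, which solves the optimality equation of [1] with empirical distributions in place of the true ones. If $\rho$ is the ratio of the largest to the smallest possible link cost, the worst-case loss factor is larger than every power of $\ln\rho$ and smaller than every positive power of $\rho$. We determine its logarithm asymptotically.

### 1.1 Related Work

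Learning algorithms for deployment are given in [2] for an agent who explores ahead before each placement, and in [1] for an agent who only moves forward. In both, every admissible link length keeps being sampled whatever the placements are.

It is classical that certainty-equivalent control can converge to a wrong policy [3]. Denrell and March [4] call the underlying bias the hot stove effect. Banihashem et al. [5] prove that greedy bandit learners fail with positive probability. Bayati et al. [6] bound the loss of a greedy bandit learner through the most unfavourable value ever taken by the running mean of a good arm. Our upper bound starts from the same idea. Here, however, the estimated cost of a policy involves products of up to $B$ running means, each stopped at its own data-dependent time.

In repeated optimal stopping with the same censoring, algorithms that explore deliberately have regret of order $\sqrt T$ over $T$ rounds, up to logarithms [7], [8]. A plug-in rule preceded by an exploration phase is analysed in [9], and logarithmic regret for a Poisson stopping problem is obtained in [10]. We know of no earlier sharp bound on the loss from not exploring in these problems.

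The classical way to control several running means at once is to iterate Doob's inequality [11], as in Cairoli [12]. Each index then costs a factor of order $\ln\rho$. We use this for fixed $B$, but it gives no bound uniform in $B$. Our lower bound compounds the well-known bias of sampling until the first occurrence of an event (see [14]). The sum that arises resembles the expected number of increasing subsequences of a random permutation [15].

### 1.2 Contributions of this paper, in relation to [1]

**(i) The limiting cost:** Without the extra measurements, the cost of the certainty-equivalent learner converges to the optimal cost for a random, possibly smaller, maximum hop length (Theorem 1).

**(ii) A maximal inequality:** We bound products of any number of Bernoulli sample means, uniformly over ordered sample sizes (Theorem 2). The leading constant in the exponent is optimal.

**(iii) The worst-case loss:** We obtain matching upper and lower bounds, both uniformly in $B$ and for fixed $B$ (Theorems 3 and 4). The uniform upper bound also holds on finite lines, with an additive term.

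**(iv) Stochastic approximation:** With step sizes $n^{-\beta}$, $1/2<\beta<1$, the update of [1] can lose a power of $\rho$ when the extra measurements are dropped (Theorem 5). We prove no upper bound for that update.

### 1.3 Organization

Section 2 gives the model, and Section 3 gives the learner and its limit. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 System Model

### 2.1 Wireless Channel Model and Link Cost

We use the model of [1]. Consider a link of length $r$ steps with transmit power $\gamma$ and shadowing $W$. In suitable units, a packet is in outage if $\gamma HW\le r^\eta$, where $H$ is the fading and $\eta>0$ is the path-loss exponent. Write $Q_{out}(r,\gamma,W)$ for the probability of this event given $W$. The cost of using the link is
$$c_r=\min_{\gamma\in\mathcal S}\big(\gamma+\xi_{out}Q_{out}(r,\gamma,W)\big)+\xi_{relay},$$
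where $\mathcal S$ is the finite set of power levels and $\xi_{out},\xi_{relay}\ge0$ are weights. Distinct links have independent shadowing.

Let $P_1=\min\mathcal S$, and scale costs so that $P_1+\xi_{relay}=1$. Then $c_r\in[1,\rho]$, where $\rho=1+\xi_{out}$. Large $\rho$ thus corresponds to a strong emphasis on reliability. Throughout the deployment problem,
$$L=\ln\rho .$$

Hops have length at most $B$, where $B\ge2$. A *channel* is any list $F_1,\dots,F_B$ of distributions on $[1,\rho]$ for $c_1,\dots,c_B$. It is *physical* if it arises from the model above for some power levels, weights, and distributions of $H$ and $W$. Our upper bounds hold for all channels. Our lower bounds use physical ones, for any given $\eta$.

### 2.2 Deployment Process

After placing a relay, the agent observes $c_1,c_2,\dots$ in turn and places the next relay at a stopping time $U\le B$, at cost $c_U$. No other link is measured.

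Every measured link is new. We may therefore take independent variables $c_{r,n}\sim F_r$ and let the $n$-th measurement at distance $r$ return $c_{r,n}$.

### 2.3 The Optimal Policy for a Known Channel

By [1, Theorems 2 and 3], the system
$$V(r)=\mathbb E\min\{c_r,\theta_r\},\qquad \theta_r=V(r+1)-V(1)\ \ (r<B),\qquad \theta_B=\infty \tag{1}$$
has a unique solution. The optimal average cost per step is $\lambda^*=V(1)$. It is attained by placing at the first $r$ with $c_r\le\theta_r$.

System (1) is the backward induction for a stopping problem with reward $V(1)$ per step walked. Hence
$$V(r)=\min_{U\ge r}\mathbb E\big[c_U-V(1)(U-r)\big],\qquad V(1)=\min_U\frac{\mathbb Ec_U}{\mathbb EU}. \tag{2}$$
In particular, $V(1)\ge1/B$ and $V(r)\le\rho$.

We write $\lambda_k^*$ for the optimal cost when hops are limited to $k$ steps, so that $\lambda_1^*\ge\dots\ge\lambda_B^*=\lambda^*$.

## 3 GreedyAsYouGo: Learning from the Last Relay Alone

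> **Algorithm 1: GreedyAsYouGo**
>
> **Input:** $B$.
>
> **Output:** A placement decision at each location.
>
> **Initialization:** In hop 1, measure at distances $1,\dots,B$ and place a relay at distance $B$.
>
> **For** hops $t=2,3,\dots$:
> 1. For each $r$, form the empirical distribution of the $N_r$ costs measured so far at distance $r$.
> 2. Solve (1) for these distributions. Call the result $\hat V,\hat\theta$, and put $\hat\lambda_t=\hat V(1)$.
> 3. Walk on, measuring only to the last relay. Place at the first distance $r$ whose measured cost is at most $\hat\theta_r$.

Let $K$ be the largest distance that is measured infinitely often. Let $\mathcal C(x)$ be the total cost of the hops that start fewer than $x$ steps from the sink.

**Theorem 1.** *Under Algorithm 1, for every channel, both $\hat\lambda_t$ and $\mathcal C(x)/x$ converge almost surely to $\lambda_\infty:=\lambda^*_K$. If $\mathbb P(c_r>\rho-1/B)>0$ for all $r<B$, then $K=B$ almost surely.*

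*Proof.* See Appendix A. ∎

We define the *price of last-relay measurement* by
$$\Phi_B(\rho)=\sup_{F_1,\dots,F_B}\frac{\mathbb E\lambda_\infty}{\lambda^*},\qquad \Phi(\rho)=\sup_{B\ge2}\Phi_B(\rho).$$

**Discussion of Algorithm 1:**

(i) *Initialization:* The first hop is what (1) prescribes under the optimistic guess that all costs equal 1. Any loss in the limit is therefore caused by the data.

(ii) *Ordered sample sizes:* Each hop measures an initial segment of the distances, so $N_1\ge N_2\ge\dots\ge N_B\ge1$ after every hop.

(iii) *Log-normal shadowing:* Since $c_r\to\rho$ as $W\to0$, the last condition of Theorem 1 holds for log-normal $W$. For such channels, Algorithm 1 is asymptotically optimal without the extra measurements.

## 4 Upper Bounds on the Price

### 4.1 A Maximal Inequality for Ordered Sample Sizes

Consider $k$ independent sequences of i.i.d. Bernoulli trials with success probabilities $p_1,\dots,p_k\in(0,1]$. Let $\hat p_j(n)$ be the mean of the first $n$ trials of sequence $j$, and put
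$$M=\sup_{n_1\ge n_2\ge\dots\ge n_k\ge1}\ \prod_{j=1}^k\frac{\hat p_j(n_j)}{p_j}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every $k$, every $L\ge2$ and all $p_j$ with $\prod_jp_j\ge e^{-L}$,*
$$\mathbb EM\le\Psi(L):=\exp\big(\sqrt{2L\ln L}+C\sqrt L\big).$$

*Proof.* See Appendix B. We split the sequences into three groups according to $p_j$. Those with very small $p_j$ are few and are bounded one at a time. The middle group gives the main term, through a recursion over the sequences. Those with large $p_j$ can be arbitrarily numerous, and for them we use a recursion over the sample size. ∎

Appendix C shows that the constant 2 under the square root cannot be lowered.

### 4.2 Performance of Algorithm 1

**Theorem 3.** *Let $L\ge2$, and put $\Gamma=2(1+L)(1+L\Psi(L))$. Under Algorithm 1, for every $B\ge2$ and every channel:*

*(a) $\mathbb E\lambda_\infty\le\mathbb E\sup_t\hat\lambda_t\le\Gamma\lambda^*$;*

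*(b) $\mathbb E\,\mathcal C(x)\le\Gamma\lambda^*x+3\rho\sqrt{Bx}$ for all integers $x\ge1$;*

*(c) $\mathbb E\lambda_\infty\le B^2(1+L)^{B-2}\lambda^*$.*

*Proof.* See Appendix B. ∎

## 5 Lower Bounds on the Price

### 5.1 Worst-Case Channels for Algorithm 1

**Theorem 4.** *Under Algorithm 1, as $\rho\to\infty$, each of the following holds for a suitable family of physical channels with finitely supported $H$ and $W$.*

*(a) $B\le L$ and $\mathbb E\lambda_\infty/\lambda^*\ge\exp\big((1-o(1))\sqrt{2L\ln L}\big)$.*

*(b) $B\ge2$ is any fixed number and $\mathbb E\lambda_\infty/\lambda^*\ge\kappa_BL^{B-2}$, where $\kappa_B>0$ depends only on $B$.*

*(c) $\mathbb P\big(\lambda_\infty/\lambda^*\ge e^{\kappa\sqrt L}\big)\to1$, where $\kappa>0$ is an absolute constant.*

*Proof.* See Appendix C. ∎

Theorems 3 and 4 together give our main result.

**Corollary 1.** *As $\rho\to\infty$,*
$$\ln\Phi(\rho)\sim\sqrt{2\ln\rho\,\ln\ln\rho},$$
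*and $\Phi_B(\rho)=\Theta\big((\ln\rho)^{B-2}\big)$ for each fixed $B\ge2$. Both statements remain true if the suprema are restricted to physical channels.*

**Discussion of Theorem 4:**

(i) *The mechanism:* In these channels, links rarely fail. The agent walks to the largest distance at which no failure has been seen, and abandons it just after its first failure. Its estimated failure probability is thus nearly frozen right after an upward jump. The agent then does the same at shorter distances, and the overestimates multiply.

(ii) *Typical behaviour:* Part (a) concerns an expectation. Part (c) shows that a loss exceeding every power of $\ln\rho$ can also occur with probability tending to one.

(iii) *Finite lines:* Mixing a small mass at $\rho$ into $F_1$ in these channels makes $K=B$. For any given $x$, it changes $\mathbb E\,\mathcal C(x)$ and $\lambda^*$ arbitrarily little. So the leading term of $\ln\Gamma$ in Theorem 3(b) cannot be improved even among channels on which the limit is optimal.

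### 5.2 Stochastic Approximation without the Extra Measurements

Restrict OptAsYouGoLearning [1, Algorithm 2] to last-relay measurements. At the $n$-th measurement at distance $r$, it places a relay if $c_{r,n}\le\theta_r$, with $\theta_r$ computed from the current iterate as in (1). It then performs the update
$$V(r)\leftarrow V(r)+a(n)\big[\min\{c_{r,n},\theta_r\}-V(r)\big].$$

**Theorem 5.** *Let $B=2$ and $a(n)=n^{-\beta}$ with $1/2<\beta<1$. Start from $V=(1/2,1)$, which solves (1) when all costs equal 1. For all large $\rho$ there is a physical channel on which, with probability at least $1-1/e$, the long-run cost per step is at least $\frac18\rho^{(1-\beta)/2}\lambda^*$.*

*Proof.* See Appendix C. ∎

## 6 Conclusion

We have determined the worst-case loss of certainty-equivalent as-you-go deployment when the agent measures only to the last relay. The sharp statements are asymptotic in $\rho$ and are not numerical predictions for a particular terrain.

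Three questions remain open:

(i) Does stochastic approximation with $a(n)=1/n$ satisfy a bound like Theorem 3?

(ii) What is the largest loss that can occur with probability tending to one?

(iii) How long does Algorithm 1 take to recover from a pessimistic estimate under log-normal shadowing?

## References

[1] A. Chattopadhyay, A. Ghosh and A. Kumar, "Asynchronous stochastic approximation based learning algorithms for as-you-go deployment of wireless relay networks along a line," arXiv:1709.01566, 2017.

[2] A. Chattopadhyay, M. Coupechoux and A. Kumar, "Sequential decision algorithms for measurement-based impromptu deployment of a wireless relay network along a line," arXiv:1502.06878, 2015.

[3] V. Borkar and P. Varaiya, "Adaptive control of Markov chains, I: Finite parameter set," *IEEE Trans. Automatic Control*, vol. 24, 1979.

[4] J. Denrell and J. G. March, "Adaptation as information restriction: The hot stove effect," *Organization Science*, vol. 12, 2001.

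[5] K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins, "Bandit social learning under myopic behavior," *NeurIPS*, 2023.

[6] M. Bayati, N. Hamidi, R. Johari and K. Khosravi, "Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms," *NeurIPS*, 2020.

[7] A. Agarwal, R. Ghuge and V. Nagarajan, "Semi-bandit learning for monotone stochastic optimization," *FOCS*, 2024.

[8] K. Wang, "Optimal no-regret learning for repeated prophet inequality," arXiv:2609.23265, 2026.

[9] D. Russo, A. Zeevi and T. Zhang, "Learning to stop with surprisingly few samples," arXiv:2102.10025, 2021.

[10] S. Ankirchner and M. P. Thiel, "Learning optimal search strategies," arXiv:2603.02356, 2026.

[11] J. L. Doob, *Stochastic Processes*, Wiley, 1953.

[12] R. Cairoli, "Une inégalité pour martingales à indices multiples et ses applications," *Séminaire de Probabilités IV*, 1970.

[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

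[14] J. B. S. Haldane, "On a method of estimating frequencies," *Biometrika*, vol. 33, 1945.

[15] V. Lifschitz and B. Pittel, "The number of increasing subsequences of the random permutation," *J. Combin. Theory Ser. A*, vol. 31, 1981.

## Appendix A: Learning from the Last Relay Alone

**Proof of Theorem 1:** Let $\hat F_{r,n}$ be the empirical distribution function of $c_{r,1},\dots,c_{r,n}$, and put
$$d_r(n)=\int_1^\rho|\hat F_{r,n}(y)-F_r(y)|\,dy.$$
Then $d_r(n)\to0$ almost surely, and $\mathbb Ed_r(n)\le\rho/(2\sqrt n)$. For every $\theta$, the true and empirical means of $\min\{c_r,\theta\}$ differ by at most $d_r(n)$.

*The estimates.* The empirical distributions converge to $F_r$ for $r\le K$ and are eventually constant for $r>K$. The vectors $\hat V$ are bounded by (2), and each limit point solves (1) for the limiting distributions. By uniqueness, $\hat V$ converges. Call its limit $V^\infty$, with thresholds $\theta^\infty_r$.

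Suppose $K<B$ and $F_K(\theta_K^\infty)<1$. Then, for some $\varepsilon>0$, infinitely many $c_{K,n}$ exceed $\theta^\infty_K+\varepsilon$. The agent would pass distance $K$ infinitely often, contradicting the definition of $K$.

So $F_K(\theta_K^\infty)=1$ whenever $K<B$, and in all cases $V^\infty(K)$ is the mean of $F_K$. Thus $V^\infty(1),\dots,V^\infty(K)$ solve (1) for $F_1,\dots,F_K$, which gives $\hat\lambda_t\to\lambda_K^*$. Since $\theta_r^\infty\le\rho-1/B$ for $r<B$, the last assertion of the theorem also follows.

*The incurred cost.* Let hop $t\ge2$ have length $U_t$ and measured costs $c_1,\dots,c_{U_t}$. Telescoping gives
$$c_{U_t}-\hat\lambda_tU_t=\sum_{r=1}^{U_t}\big(\min\{c_r,\hat\theta_r\}-\hat V(r)\big). \tag{3}$$
Each summand belongs to one location on the line. If it involves the $n$-th measurement at distance $r$, it is a martingale difference bounded by $\rho$ plus an error of modulus at most $d_r(n-1)$. Over the first $x$ locations, both parts sum to $o(x)$ almost surely. Hence $\mathcal C(x)/x\to\lambda_K^*$. ∎

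## Appendix B: Upper Bounds on the Price

Running means of i.i.d. variables form a reverse martingale. We use Doob's $L^2$ inequality and his weak inequality [11]: a nonnegative reverse submartingale $Y$ satisfies
$$y\,\mathbb P\Big(\sup_{n\ge1}Y(n)\ge y\Big)\le\mathbb EY(1),\qquad y>0. \tag{4}$$
We also use Harris's inequality [13]: an increasing and a decreasing function of finitely many independent Bernoulli variables have nonpositive covariance.

The next lemma is a form of Doob's $L\log L$ argument.

**Lemma 1.** *Let $q_1,\dots,q_n$ be independent, positive and bounded, each with mean 1. Put $\Pi_l=q_1\cdots q_l$, $\Pi_0=1$, and $\Pi^*=\max_{0\le l\le n}\Pi_l$. For every $\delta>0$,*
$$\mathbb E\Pi^*\le(1+\delta)\Big(1+\delta^{-1}\sum_j\operatorname{Var}q_j\Big).$$

*Proof.* Integrate Doob's bound $\mathbb P(\Pi^*\ge y)\le y^{-1}\mathbb E[\Pi_n;\Pi^*\ge y]$ over $y\ge1$. This gives $\mathbb E\Pi^*\le1+\mathbb E[\Pi_n\ln\Pi^*]$. Applying $\ln x\le x-1$ to $x=\Pi^*/((1+\delta)\Pi_n)$ yields
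$$\mathbb E\Pi^*\le\mathbb E[\Pi_n\ln\Pi_n]+\delta+\frac{\mathbb E\Pi^*}{1+\delta}.$$
Finally, $\mathbb E[\Pi_n\ln\Pi_n]=\sum_j\mathbb E[q_j\ln q_j]\le\sum_j\operatorname{Var}q_j$. ∎

### B.1 Proof of Theorem 2

Since $M\le e^L$, we may assume that $L$ is large. Put $h_j=\ln(1/p_j)$ and $R_j(n)=\hat p_j(n)/p_j$, so that $\sum_jh_j\le L$. Let
$$h_-=\tfrac14\ln L,\qquad h_+=\sqrt L\ln L.$$
Define $M_1,M_2,M_3$ like $M$, using only the indices with $h_j>h_+$, with $h_-<h_j\le h_+$, and with $h_j\le h_-$, respectively. These three variables are independent, and $M\le M_1M_2M_3$. Within each group we relabel the indices $1,\dots,k$, keeping their order.

**Step 1: $h_j>h_+$.** By (4) and $R_j\le e^{h_j}$, we have $\mathbb E\sup_nR_j(n)\le1+h_j\le1+L$. The group has at most $\sqrt L/\ln L$ members, so $\ln\mathbb EM_1=O(\sqrt L)$.

**Step 2: $h_-<h_j\le h_+$.** Here $k\le L$. Set $G_{k+1}\equiv1$ and
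$$G_j(n)=\max_{m\le n}R_j(m)\,G_{j+1}(m).$$
Each $G_j$ is nondecreasing, $G_{j+1}$ is independent of $R_j$, and $G_1(n)\uparrow M_2$.

Fix $j$ and $n$. Put
$$n'=\min\{n,\lceil L^2/p_j\rceil\},\qquad R^*=\max_{n'\le m\le n}R_j(m).$$
If $n'=n$, then $\mathbb ER^*=1$. Otherwise $\operatorname{Var}R_j(n')\le L^{-2}$, and the $L^2$ inequality gives $\mathbb ER^*\le1+2/L$.

For all $m$ we have $R_j(m)-R_j(m+1)\le R_j(m)/(m+1)$. Summing these increments up to $n'$ and using the monotonicity of $G_{j+1}$ gives
$$G_j(n)\le R^*G_{j+1}(n)+\sum_{m<n'}\frac{R_j(m)}{m+1}\,G_{j+1}(m).$$
Therefore
$$\mathbb EG_j(n)\le\Big(1+\frac2L\Big)\mathbb EG_{j+1}(n)+\sum_{m<n'}\frac{\mathbb EG_{j+1}(m)}{m+1}. \tag{5}$$

For $s>0$, define the nondecreasing function
$$\phi(x)=\exp\left(\frac1s\int_0^{\min\{\ln x,\ h_++3\ln L\}}\frac{dy}{\max\{h_-,\,y-3\ln L\}}\right),\qquad x\ge1.$$
For $1<x<n'$ we have $\ln x<h_j+3\ln L$, and hence $\phi(x)/x\le sh_j\phi'(x)$. It follows that
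$$\sum_{m<n'}\frac{\phi(m)}{m+1}\le\int_1^{n'}\frac{\phi(x)}x\,dx\le sh_j\phi(n).$$
Backward induction in (5) now gives
$$\mathbb EG_j(n)\le\phi(n)\prod_{i\ge j}\Big(1+\frac2L+sh_i\Big).$$
The integral defining $\phi$ is at most $13+\ln(h_+/h_-)\le15+\frac12\ln L$. Thus
$$\ln\mathbb EM_2\le2+sL+\frac{15+\frac12\ln L}{s}.$$
Optimizing over $s$ gives $\ln\mathbb EM_2\le2+\sqrt{2L\ln L+60L}$.

**Step 3: $h_j\le h_-$.** Put $w_j=(1-p_j)/p_j$ and $\Omega_u=\sum_{j\le u}w_j$. Since $w_j\le h_je^{h_j}$, we have $\Omega_k\le L^{5/4}$.

*Rounding the sample sizes.* Let $\varepsilon=L^{-2}$, $m_0=1$ and $m_{i+1}=m_i+\lceil\varepsilon m_i\rceil$. Define
$$X_j(i)=\frac{(1-\varepsilon)\hat p_j(m_i)+\varepsilon}{p_j}>0.$$
If $m_i\le n<m_{i+1}$, then $n-m_i\le\varepsilon n$, so $R_j(n)\le X_j(i)$. Also $\mathbb EX_j(i)=1+\varepsilon w_j$.

Fix an integer $I$. For $0\le i\le I$ and $0\le u\le k$, let $A_i(u)$ be the maximum of $\prod_jX_j(i_j)$ over
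$$I\ge i_1\ge\dots\ge i_k\ge i,\qquad i_j=i\ \text{ for all } j>u.$$
Then $A_i(u)$ is nondecreasing in $u$ and in every Bernoulli trial. By monotone convergence, it suffices to bound $\mathbb EA_0(k)$ uniformly in $I$.

*The recursion.* Fix $1\le i\le I$. Put $q_j=X_j(i-1)/X_j(i)$ and $Q(v)=\prod_{j>v}q_j$. Classifying sequences by the number $v$ of their entries that are at least $i$ gives
$$A_{i-1}(u)=\max_{0\le v\le u}A_i(v)\,Q(v).$$
Write $A_i$ as the sum of its nonnegative increments, with $A_i(-1)=0$. This gives
$$A_{i-1}(u)\le\sum_{v=0}^u\big(A_i(v)-A_i(v-1)\big)\max_{v\le v'\le u}Q(v'). \tag{6}$$

Condition on $\mathcal G=\sigma(\hat p_j(n):n\ge m_i,\ j\le k)$, which determines $A_i$. Given $\mathcal G$, the first $m_{i-1}$ trials of each sequence are a sample without replacement from its first $m_i$ trials. So the $q_j$ are conditionally independent with mean 1, and
$$\operatorname{Var}\big(\hat p_j(m_{i-1})\mid\mathcal G\big)=\nu_i\,\hat p_j(m_i)\big(1-\hat p_j(m_i)\big),\qquad \nu_i=\frac{m_i-m_{i-1}}{m_{i-1}(m_i-1)}.$$
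With $b_j=m_i\hat p_j(m_i)$, it follows that
$$\operatorname{Var}(q_j\mid\mathcal G)\le\nu_i\,\omega_j,\qquad\omega_j:=\frac{2(m_i-b_j)}{b_j+1}.$$
Here we used $1/b_j\le2/(b_j+1)$ when $b_j\ge1$; the variance is zero when $b_j=0$.

Apply Lemma 1 to $q_u,q_{u-1},\dots,q_{v+1}$ in each term of (6). The remaining factor $Q(u)$ is conditionally independent of these and has mean 1. Exchanging the order of summation, we obtain
$$\mathbb E[A_{i-1}(u)\mid\mathcal G]\le(1+\delta)\Big(A_i(u)+\frac{\nu_i}\delta\sum_{j=1}^u\omega_jA_i(j-1)\Big).$$

The identity $\binom mb\frac{m-b}{b+1}=\binom m{b+1}$ shows that $\mathbb E\omega_j\le2w_j$. The variable $\omega_j$ is decreasing in the trials, so Harris's inequality gives
$$\mathbb EA_{i-1}(u)\le(1+\delta)\Big(\mathbb EA_i(u)+\frac{2\nu_i}\delta\sum_{j=1}^uw_j\,\mathbb EA_i(j-1)\Big). \tag{7}$$

*Solving the recursion.* For $s>0$ we have $\sum_{j\le u}w_je^{s\Omega_{j-1}}\le e^{s\Omega_u}/s$. Take $\delta=\sqrt{2\nu_i/s}$ in (7). If $\mathbb EA_i(u)\le\alpha e^{s\Omega_u}$ for all $u$, then $\mathbb EA_{i-1}(u)\le(1+\delta)^2\alpha e^{s\Omega_u}$ for all $u$. Starting from $\mathbb EA_I(u)\le e^{\varepsilon\Omega_k}$, we conclude that
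$$\ln\mathbb EM_3\le(\varepsilon+s)\,\Omega_k+2\sqrt{2/s}\,\sum_{i\ge1}\sqrt{\nu_i}.$$

If $m_{i-1}\le1/\varepsilon$, then $\nu_i=m_{i-1}^{-2}$. These terms contribute $O(\ln L)$ to the sum. For the other terms, $\nu_i\le2\varepsilon/m_{i-1}$ and $m_i\ge(1+\varepsilon)m_{i-1}$. They contribute at most
$$\frac{\sqrt2\,\varepsilon}{1-(1+\varepsilon)^{-1/2}}=O(1).$$
Taking $s=L^{-5/6}$ gives $\ln\mathbb EM_3=O(L^{5/12}\ln L)=O(\sqrt L)$.

Adding the three bounds proves the theorem. ∎

### B.2 Proof of Theorem 3

**Part (a).** We first find a comparison rule whose hops are never short. We then bound its estimated cost by probabilities of product events.

Let $U^*$ be the optimal threshold rule and $\bar U=\mathbb EU^*$. Choose $u$ maximizing $u\,\mathbb P(U^*\ge u)$, and call the maximum $m$. Then
$$\bar U\le\sum_{r\le B}\min\{1,m/r\}\le m\big(1+\ln(B/m)\big).$$
Also $1\le\lambda^*\bar U\le\rho\bar U/B$, so $B\le\rho\bar U$. Hence $\zeta=\bar U/m$ satisfies $\zeta\le1+L+\ln\zeta\le1+L+\zeta/2$. It follows that
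$$\mu:=\min_{U\ge u}\mathbb Ec_U\le\mathbb E[c_{U^*}\mid U^*\ge u]\le\frac{\lambda^*\bar U}{\mathbb P(U^*\ge u)}\le2(1+L)\,u\lambda^*. \tag{8}$$

Put $\mu_{B+1}=\rho$ and $\mu_r=\mathbb E\min\{c_r,\mu_{r+1}\}$. This sequence is nondecreasing, and $\mu_u=\mu\ge1$. The rule
$$T=\min\{r\ge u:c_r\le\mu_{r+1}\}$$
attains $\mu$.

For $y\in[\mu,\rho)$, let $r$ be the least index at least $u$ with $\mu_{r+1}>y$, and define
$$\mathcal E_y=\{c_j>\mu_{j+1}\text{ for }u\le j<r\}\cap\{c_r>y\}.$$
If $c_T>y$, then $T\ge r$. If $T=r$, then $c_r>y$ directly, and if $T>r$, then $c_r>\mu_{r+1}>y$. So $\{c_T>y\}\subseteq\mathcal E_y$ as sets of cost vectors. Moreover,
$$\mu\ge\mathbb P(T\ge r)\,\mu_r\ge\mathbb P(T\ge r)\,y\,\mathbb P(c_r>y)=y\,\mathbb P(\mathcal E_y).$$

Let $\hat{\mathbb P}_t$ be the product of the empirical distributions before hop $t$. Apply (2) to these distributions with the rule $T\ge u$. This gives
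$$\hat\lambda_t\le\frac1u\Big(\mu+\int_\mu^\rho\hat{\mathbb P}_t(\mathcal E_y)\,dy\Big).$$
The integrand is a product of Bernoulli sample means with sample sizes $N_u\ge\dots\ge N_r$.

By a monotone coupling, raise the success probabilities until their product is exactly $\mu/y$, which is at least $e^{-L}$. Theorem 2 then gives
$$\mathbb E\sup_t\hat{\mathbb P}_t(\mathcal E_y)\le\Psi(L)\,\mu/y.$$
Integrating over $y$ and using (8) yields $\mathbb E\sup_t\hat\lambda_t\le\Gamma\lambda^*$. The first inequality in (a) follows from Theorem 1.

**Part (b).** The first hop costs at most $\rho$. The later hops counted in $\mathcal C(x)$ have total length at most $x$, so at most $x/r$ of them reach distance $r$.

Sum (3) over these hops. The last one ends at a bounded stopping time, so the martingale differences have total mean zero. Therefore
$$\mathbb E\,\mathcal C(x)\le\rho+x\,\mathbb E\sup_t\hat\lambda_t+\sum_{r\le B}\ \sum_{n\le x/r}\frac\rho{2\sqrt n}\le\rho+\Gamma\lambda^*x+2\rho\sqrt{Bx}.$$

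**Part (c).** Let $\hat C(n_2,\dots,n_B)\in[1,\rho]$ be the expected cost of the rule $U^*$ under the distributions $F_1,\hat F_{2,n_2},\dots,\hat F_{B,n_B}$. It is linear in each distribution. So its mean is $\lambda^*\bar U\le B\lambda^*$, and it is a reverse martingale in each index, given the other sequences.

Apply (2) to the limiting distributions in Appendix A. Together with the strong law of large numbers, this gives $\lambda_\infty\le\sup\hat C$.

For $2\le r\le B$, put
$$Y_r(n)=\sup_{n_2,\dots,n_{r-1}}\hat C(n_2,\dots,n_{r-1},n,1,\dots,1).$$
This is a reverse submartingale with values in $[1,\rho]$. For $r<B$, integrating (4) gives
$$\mathbb EY_{r+1}(1)=\mathbb E\sup_nY_r(n)\le(1+L)\,\mathbb EY_r(1).$$
One more application of (4), to $Y_B$, gives
$$y\,\mathbb P(\lambda_\infty\ge y)\le(1+L)^{B-2}B\lambda^*.$$
Summing over the at most $B$ possible values $y$ of $\lambda_\infty$ proves (c). ∎

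## Appendix C: Lower Bounds on the Price

### C.1 A Family of Channels

Take $0<p_1\le\dots\le p_B<1$ with $\prod_{r=1}^Bp_r=1/\rho$, and take $g\in(1,\rho)$. Define
$$c_1=\begin{cases}g&\text{with probability }p_1,\\1&\text{otherwise,}\end{cases}\qquad c_r=\begin{cases}\rho&\text{with probability }p_r,\\1&\text{otherwise,}\end{cases}\quad r\ge2. \tag{9}$$
Placing at the first link of cost 1, or at $B$ if there is none, has expected cost at most 2. Hence $\lambda^*\le2$. Also $\lambda_1^*\ge p_1g$.

*The channel (9) is physical.* Use a single power level, and absorb it into $W$. Choose $\alpha$ with $1<\alpha<(1+1/B)^\eta$. Let $H=1$ with probability $(g-1)/(\rho-1)$, and $H=\alpha$ otherwise. Let $D\in\{1,\dots,B+1\}$ satisfy $\mathbb P(D\le r)=p_r$ for $r\le B$. Put $W=1$ if $D=1$, and $W=D^\eta/\alpha$ otherwise.

The outage probability is then 0 for $r<D$. It is $(g-1)/(\rho-1)$ for $r=D=1$, and 1 in all other cases. This gives (9).

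For $r\ge2$, let $\tau_r$ be the first $n$ with $c_{r,n}=\rho$. These are independent geometric variables whose distributions do not involve $g$. Put
$$\sigma_r=\max_{i\ge r}\tau_i,\qquad Z=\prod_{r=2}^B\frac1{\sigma_r+B},\qquad S=\prod_{r=2}^Bp_r.$$

**Lemma 2.** *Suppose $p_1\le1/(2B)$ and $z\in[S,1]$, and take $g=\rho z/B$. Under Algorithm 1, on the event $\{Z\ge z\}$ we have $K=1$, and hence*
$$\frac{\lambda_\infty}{\lambda^*}\ge\frac z{2BS}.$$

*Proof.* We have $\rho z\ge1/p_1\ge2B$, so $g\in(1,\rho)$. Work on $\{Z\ge z\}$. We claim that each hop $t\le\sigma_2$ has two properties:

- it measures every distance $r\ge2$ with $\sigma_r\ge t$;
- it measures a distance with $\sigma_r<t$ only if $t\in\{\sigma_2,\dots,\sigma_B\}$.

Both hold for hop 1. Suppose they hold up to hop $t\le\sigma_2$. After that hop, $N_r=t$ if $\sigma_r>t$, and $\sigma_r\le N_r\le\sigma_r+B$ if $\sigma_r\le t$. In the second case the cost $\rho$ has been seen at distance $r$, so its empirical probability is at least $1/(\sigma_r+B)$.

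If $t<\sigma_2$, let $J$ be the largest index with $\sigma_J>t$. Then $\tau_J=\sigma_J>N_J$, so all costs seen at distance $J$ equal 1.

Using the rule $U=J$ in (2) gives $\hat V(r)\le1$ for all $r\le J$. Since $\hat V(1)>0$, we get $\hat\theta_r<1$ for $r<J$. So hop $t+1$ reaches $J$.

If $J<B$, the empirical probability that all links beyond $J$ cost $\rho$ is at least $Z\ge z$. By (2),
$$\hat\theta_J\ge\rho z-(B-J)\hat V(1)\ge B.$$
The agent therefore passes $J$ only on measuring the cost $\rho$ there, that is, only if $t+1=\sigma_J$. This proves the claim.

After hop $\sigma_2$, the empirical probability that all links beyond distance 1 cost $\rho$ is at least $z$. Also $\hat V(1)\le g$, whatever has been measured at distance 1. So (2) gives
$$\hat\theta_1\ge\rho z-(B-1)g=g.$$
The agent places at distance 1, and the data at larger distances do not change. The same argument applies to every later hop, so $K=1$. Finally, $\lambda_1^*/\lambda^*\ge p_1g/2=z/(2BS)$. ∎

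**Lemma 3.** *Suppose $p_1\le1/(2B)$. For a suitable $g$,*
$$\frac{\mathbb E\lambda_\infty}{\lambda^*}\ge\frac{\mathbb EZ/S-1}{2BL}. \tag{10}$$
*Moreover,*
$$\frac{\mathbb EZ}S\ge\frac1{2e}\sum_{(n_r)}\ \prod_{r:\,n_r>n_{r+1}}\frac1{n_r}, \tag{11}$$
*where $n_{B+1}=0$ and the sum is over integers $n_2\ge\dots\ge n_B$ with $B^2\le n_r\le1/(2Bp_r)$.*

*Proof.* We have $\mathbb EZ\le S+\int_S^1\mathbb P(Z\ge z)\,dz$ and $\int_S^1dz/z<L$. So some $z\in[S,1]$ satisfies $z\,\mathbb P(Z\ge z)\ge(\mathbb EZ-S)/L$. Lemma 2 with this $z$ gives (10).

Fix $(n_r)$ as in (11). The event that $\sigma_r=n_r$ for all $r$ requires $\tau_r=n_r$ when $n_r>n_{r+1}$, and allows any $\tau_r\le n_r$ otherwise. It therefore consists of $\prod_{r:\,n_r=n_{r+1}}n_r$ values of $(\tau_r)$.

Each of these values has probability at least $S(1-\sum_rp_rn_r)\ge S/2$. On this event $Z\ge e^{-1}\prod_rn_r^{-1}$, because $n_r\ge B^2$. Summing over $(n_r)$ gives (11). ∎

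### C.2 Proof of Theorem 4

**Part (a).** Fix $\varepsilon\in(0,1)$ and let $L\to\infty$. Implied constants may depend on $\varepsilon$. Put
$$y_b=(1+\varepsilon)^b\ln^2L,\qquad \Delta_b=y_b-y_{b-1}.$$
Let $m$ be the largest integer with $y_m\le\sqrt L/\ln L$, so that $m\sim\ln L/(2\ln(1+\varepsilon))$. For $1\le b\le m$, put
$$\ell=\left\lfloor\sqrt{\frac{\varepsilon L}{(1+2\varepsilon)m}}\right\rfloor,\qquad k_b=\ell+\left\lceil\frac{\ell^2}{\Delta_b}\right\rceil.$$

*The channel.* Arrange the distances $2,\dots,B$ in consecutive blocks numbered $m,m-1,\dots,1,0$. Block $b\ge1$ has $k_b$ members, and block 0 is the single distance $B$. Then
$$B=O(\ell m+\ell^2/\ln^2L)=o(L).$$
For $r$ in block $b$, set $p_r=e^{-y_b}/(2L)$. Since $\ln(2L)=o(y_0)$,
$$\ln\frac1S\le(1+o(1))\Big(\frac{1+\varepsilon}\varepsilon\,m\ell^2+(\ell+1)\sum_{b=0}^my_b\Big)\le\frac{1+\varepsilon}{1+2\varepsilon}L+o(L).$$
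So $p_1:=1/(\rho S)$ is exponentially small in $L$. In particular, $p_1\le\min\{p_2,1/(2B)\}$ for large $L$.

*The sum.* Restrict (11) to the following sequences. Set $n_B=B^2$. In each block $b\ge1$, choose $\ell$ distances and assign them $\ell$ distinct integers from $(e^{y_{b-1}},e^{y_b}]$, in decreasing order. At every other distance, set $n_r=n_{r+1}$.

Different choices give different sequences. All are admissible, because $B^2\le e^{y_0}$ and $e^{y_b}\le1/(2Bp_r)$ in block $b$.

The number of choices of distances in block $b$ is
$$\binom{k_b}\ell\ge\frac{(\ell^2/\Delta_b)^\ell}{\ell!}.$$
The reciprocals of the available integers sum to at least $\Delta_b-e^{-y_0}$, and each is at most $e^{-y_0}$. So, for large $L$, the sum of $\prod1/n$ over their $\ell$-element subsets is at least
$$\frac{\big(\Delta_b-(\ell+1)e^{-y_0}\big)^\ell}{\ell!}\ge\frac{\Delta_b^\ell}{2\,\ell!}.$$
Each block $b\ge1$ thus contributes a factor of at least
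$$\frac12\Big(\frac{\ell^\ell}{\ell!}\Big)^2\ge\frac{e^{2\ell}}{2e^2\ell},$$
and block 0 contributes $B^{-2}$. Using $\ln(1+\varepsilon)\le\varepsilon$, we obtain
$$\ln\frac{\mathbb EZ}S\ge2\ell m-O(\ln^2L)\ge(1-o(1))\sqrt{\frac{2L\ln L}{1+2\varepsilon}}.$$
Apply (10), and let $\varepsilon$ tend to zero sufficiently slowly. This proves (a).

For the trials $\mathbf 1\{c_{r,n}=\rho\}$, $r\ge2$, the ordered sample sizes $\sigma_r$ give $M\ge Z/S$. So this example also shows that the leading constant in Theorem 2 is optimal.

**Part (b).** Take $p_r=e^{-L/B}$ for all $r$. Keep only the strictly decreasing sequences in (11). Their total weight is at least
$$\frac{(L/B-O(1))^{B-1}}{(B-1)!},$$
where the implied constant depends on $B$. Now apply (10).

**Part (c).** Let $E_2,E_3,\dots$ be independent standard exponential variables. For $\Delta>0$, put
$$Y_r=e^{-\Delta}+\sup_{i\ge0}e^{-i\Delta}E_{r+i}.$$
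The sequence $\ln Y_r$ is stationary, ergodic and integrable. As $\Delta\to\infty$, its mean decreases to $\mathbb E\ln E_2=-0.577\ldots$. Fix $\Delta$ so that the mean is less than $-1/2$.

Take $B=\lfloor\sqrt{L/\Delta}\rfloor$ and $p_r=L^{-2}e^{-(B-r)\Delta}$ for $r\ge2$. Then $\ln(1/S)\le L/2+o(L)$. So $p_1:=1/(\rho S)$ is at most $\min\{p_2,1/(2B)\}$ for large $L$.

Realize the geometric variables as
$$\tau_r=\left\lceil\frac{E_r}{-\ln(1-p_r)}\right\rceil\le\frac{E_r}{p_r}+1.$$
For large $L$ we have $(B+1)L^{-2}\le e^{-\Delta}$, and therefore $p_r(\sigma_r+B)\le Y_r$. By the ergodic theorem,
$$\mathbb P\big(Z\ge Se^{B/2}\big)\ge\mathbb P\Big(\sum_{r=2}^B\ln Y_r\le-\frac B2\Big)\to1.$$
Lemma 2 with $z=Se^{B/2}\le1$ gives $\lambda_\infty/\lambda^*\ge e^{B/2}/(2B)$ with probability tending to one. This proves (c) with $\kappa=1/(3\sqrt\Delta)$. ∎

### C.3 Proof of Theorem 5

Put $n_0=\lceil\sqrt\rho\,\rceil$. Use the channel (9) with $B=2$, $p_1=p_2=\rho^{-1/2}$ and $g=\rho\,n_0^{-\beta}/2$. For large $\rho$, we have $g\in(1,\rho)$.

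Until the cost $\rho$ is seen at distance 2, the iterate stays at $(1/2,1)$ and every hop has length 2. With probability at least $1-1/e$, we have $\tau_2\le n_0$. On this event, the update at that measurement gives
$$V(2)=1+a(\tau_2)(\rho-1)\ge a(n_0)\rho=2g.$$

The iterate $V(1)$ is always a convex combination of numbers not exceeding $g$. Hence $\theta_1\ge g$ from then on. Every later relay is placed at distance 1, and $V(2)$ is never updated again.

The long-run cost per step is therefore
$$\mathbb Ec_1\ge p_1g\ge\tfrac14\rho^{(1-\beta)/2},$$
while $\lambda^*\le2$. ∎
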